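# Dropout for Sparse Distance Metrics: The Exponential Price of Positive Semi-Definiteness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distance metric learning (DML) fits a positive semi-definite (PSD) matrix with quadratically many entries. Two ways to keep this matrix simple are to penalize its entrywise $L_1$ norm and to drop its entries at random. Both rest on a principle that holds for linear models: a model of small norm can be thinned to a few features at little cost. We determine what remains of this principle for metrics. A metric of $L_1$ norm $\rho$ can be thinned to $\exp(O(\sqrt\rho))$ features at any fixed accuracy, whatever the dimension, and this is optimal. There is a labelled population on which such a metric is almost perfect, as is an indefinite matrix with $O(\rho^2)$ entries. Yet every metric on $\exp(c\sqrt\rho)$ features, and every ensemble of such metrics, is at chance level. More generally, for the $L_p$ norm with $1\le p\le2$ and data bounded in the dual norm, the optimal excess risk with $s$ features is $s^{-\Theta(1-1/p)}/\log^2 s$.

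**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Distance Metric Learning, Dropout, Sparsity, Factor Width

## 1. INTRODUCTION

Retrieval, verification and nearest neighbor classification depend on the distance used to compare examples. DML learns this distance in the form $(x-x')^\top M(x-x')$. The matrix $M$ must be PSD, since otherwise the form is not a squared distance.

With $d$ features there are about $d^2/2$ parameters, so one would like most of them to be zero. Qian, Hu, Jin, Pei and Zhu [20] proposed to apply dropout to the entries of $M$ during stochastic gradient descent. With suitable probabilities, the expected update is that of an $L_p$ regularizer or of a structured variant, and their experiments show that the $L_1$ version gives sparser matrices. Dropping entries destroys the PSD property, so they project onto the PSD cone once, at the end. Their guarantees concern the matrix before this projection.

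This leaves open whether the two goals are compatible: *how much of a regularized metric can be dropped, if the result must be both accurate and a metric?* Without the PSD constraint the answer is classical. Keeping $O(1/\varepsilon^2)$ random entries of a matrix of unit norm costs at most $\varepsilon$ in risk.

In this paper, we answer the question with the constraint. Our contributions are as follows.

- We give a dropout scheme that preserves the PSD property and keeps $s$ features. For a metric of unit $L_1$ norm its excess risk is $O(1/\log^2s)$, independently of $d$.
- We show that no method does better, and obtain the optimal rate $s^{-\Theta(1-1/p)}/\log^2s$ for all $1\le p\le2$. With data bounded in the dual norm, $L_1$ is the only one of these regularizers that does not guarantee polynomially sparse metrics.
- We exhibit a labelled population on which the PSD constraint makes the difference between almost perfect accuracy and chance. The lower bound covers all ensembles of sparse metrics, and all seminorms on few features.

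Section 2 reviews related work. Section 3 presents the scheme and the main theorems. Section 4 compares them with existing approaches, and Section 5 concludes. The proofs are in the appendix.

## 2. RELATED WORK

Sparsity-inducing penalties are widely used in DML [13, 22], and the $L_1$ norm gives generalization bounds that are logarithmic in $d$ [4]. For linear predictors, Maurey's sampling argument [18] converts a norm bound into a sparsity bound, and the resulting trade-offs are well understood [21]. For metrics, Liu and Bellet [14] obtain sparsity guarantees that do not depend on $d$ by restricting $M$ to combinations of two-feature PSD matrices. Our results concern all PSD matrices of bounded norm. To our knowledge, for the $L_1$ norm with coordinatewise bounded data, neither a dimension-free upper bound nor a superpolynomial lower bound was known.

Dropout was introduced to prevent co-adaptation of features, and is often explained as averaging thinned models [11]. An average of metrics on $s$ features is a matrix of factor width at most $s$ [3]. Blekherman et al. [2] compare the dual cone with the PSD cone in Frobenius norm, where a constant gap remains even when $s$ is a small constant fraction of $d$. Bandeira, Mixon and Steinerberger [1] show that an exact decomposition $M=\sum b_ab_a^\top$ can require $\sum\|b_a\|_1^2\ge c\sqrt d\,\|M\|_1$. The preprint [9] builds locally PSD witnesses from graphs without short cycles to rule out decompositions of bounded width. Such graphs also separate local from global embeddability [5]. Approximation in risk behaves differently: it is always possible with a number of features independent of $d$, and the problem is to find the rate.

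Our upper bound combines Maurey's sampling with the familiar idea that polynomial approximation makes a matrix function local [7]. Our lower bound uses graphs of large girth, as [5, 9] do, together with Ramanujan signings [15] and spherical functions on trees [10]. The scale $1/\log^2s$ also appears in the refined Alon–Boppana bound [17].

## 3. SPARSE DML USING DROPOUT

Let $(x_0,x_1,x_2)$ be a random triplet in $\mathbb R^d$ in which $x_0$ should be closer to $x_1$ than to $x_2$. Put $u=x_0-x_1$, $v=x_0-x_2$ and $A=uu^\top-vv^\top$. The hinge risk and the error of a symmetric matrix $M$ are
$$\mathcal L(M)=E\,[1+\langle A,M\rangle]_+,\qquad \mathrm{err}(M)=\Pr[\langle A,M\rangle\ge0]\le\mathcal L(M).$$
The triplet distribution is *standardized* if $Eu_i^4\le1$ and $Ev_i^4\le1$ for all $i$.

A *metric* is a PSD matrix. It *uses $s$ features* if it vanishes outside a principal submatrix of size at most $s$. It has *width at most $s$* if it is a sum of any number of metrics that each use $s$ features. A metric of small width may be completely dense.

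For $1\le p\le2$, let $\|M\|_p=(\sum_{i,j}|M_{ij}|^p)^{1/p}$. Let $p'$ be the dual exponent and $\theta=1/p'=1-1/p$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Applying Dropout to the Entries

We first recall Maurey's argument. Let $\|M\|_p=1$. Draw $m$ independent positions $(i,j)$ with probabilities $|M_{ij}|^p$, and let $\tilde M$ be the average of the matrices $M_{ij}|M_{ij}|^{-p}(e_ie_j^\top+e_je_i^\top)/2$. Each draw estimates $u^\top Mu$ without bias. Its second moment is at most $\sum|M_{ij}|^{2-p}u_i^2u_j^2\le\|u\|_{p'}^4$, by Hölder's inequality. Hence
$$E\,|u^\top(\tilde M-M)u|\le\|u\|_{p'}^2/\sqrt m.\tag{1}$$
For $p=1$ and standardized data, the same computation gives $1/\sqrt m$. The matrix $\tilde M$ has at most $2m$ nonzero entries, but it need not be a metric.

### 3.2 Applying Dropout to a Square Root

To stay in the PSD cone, we drop rows and entries of an approximate square root of $M$. We choose the root to be a polynomial of degree $O(r)$ near the bottom of the spectrum. This costs $O(1/r^2)$ in accuracy and keeps the sampling variance below $e^{O(r)}$. Algorithm 1 summarizes the method. The function $\psi$, the distributions $\pi,\nu_j$ and the constant $c_0$ are given in Appendix A.

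> **Algorithm 1** Square-Root Dropout
>
> **Input:** metric $M$ scaled so that $\|M\|_p=1$, budget $s$
> 1. Set $m=\lfloor\sqrt s\rfloor$ and $r=\lfloor c_0\log s\rfloor$. If $r=0$, return $0$.
> 2. Set $w_i=\sum_j|M_{ij}|^p$ and discard the features with $w_i=0$.
> 3. Form the kernel $K_{ij}=M_{ij}/(w_iw_j)^{1/p}$, and compute $R=\psi(K)$ as an operator on $L^2(w)$.
> 4. For $a=1,\dots,m$, draw a row $j\sim\pi$ and independent features $i_1,\dots,i_m\sim\nu_j$, and set
> $$b_a=\sqrt{\frac{w_j}{\pi_j}}\cdot\frac1m\sum_{l=1}^m\frac{w_{i_l}^{1-\theta}R_{ji_l}}{\nu_j(i_l)}\,e_{i_l}.$$
> 5. **Return** $\hat M=\frac1m\sum_ab_ab_a^\top$.

**THEOREM 1.** *Let $M$ be a metric, $1\le p\le2$ and $s\ge2$. After undoing the scaling, Algorithm 1 returns a metric $\hat M$ that uses $s$ features and satisfies, for every $u$,*
$$E\,|u^\top(\hat M-M)u|\le C\,\frac{s^{-c\theta}}{\log^2s}\,\|M\|_p\|u\|_{p'}^2.$$
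*If $p=1$ and $u$ is an independent random vector with $Eu_i^4\le1$ for all $i$, the left side is at most $C\|M\|_1/\log^2s$.*

The proof is in Appendix A. The algorithm runs in polynomial time and does not look at the data, so it can follow any DML method. Since the hinge loss is 1-Lipschitz, the theorem also bounds $E\mathcal L(\hat M)-\mathcal L(M)$.

### 3.3 Limits of Every Dropout Scheme

For $p=1$, Theorem 1 needs exponentially more features than (1). The next theorem shows that this is unavoidable. One may read $W$ as a within-class covariance and $B$ as a between-class covariance.

**THEOREM 2.** *For every $s\ge2$ and $0<\delta\le1/2$ there are a dimension $d\le s^{C/\delta^2}$ and PSD matrices $M_0,W,B$, with $\|M_0\|_1=1$ and all $W_{ii},B_{ii}\le1$, such that*
$$\gamma:=\langle M_0,B\rangle\ge\frac{c\,\delta^3}{\log^2s},\qquad\langle M_0,W\rangle\le\delta\gamma,$$
*while every metric $M$ of width at most $s$ satisfies $\langle M,B\rangle\le\delta\langle M,W\rangle$.*

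The proof is in Appendix B. We take $M_0$ proportional to $I-X$, where $X$ is a signed adjacency matrix with spectrum in $[-1,1]$. Its spectral profile $1-x$ has a simple zero at the edge of the spectrum. The profile of a sparse vector is smooth and remains essentially nonnegative beyond that edge, so it cannot have such a zero. The matrices $W$ and $B$ detect the difference.

#### 3.3.1 $L_p$ norm

Define
$$\Delta_p(s)=\sup\Big(\inf_M\mathcal L(M)-\mathcal L(M_*)\Big).$$
The infimum is over metrics of any norm that use $s$ features. The supremum is over dimensions, triplet distributions with $\|u\|_{p'},\|v\|_{p'}\le1$, and metrics with $\|M_*\|_p\le1$.

**THEOREM 3.** *For all $1\le p\le2$ and $s\ge2$,*
$$c\,\frac{s^{-C(1-1/p)}}{\log^2s}\le\Delta_p(s)\le C\,\frac{s^{-c(1-1/p)}}{\log^2s}.$$
*The lower bound remains true if the infimum is over all metrics of width at most $s$.*

The proof is in Appendix C. In particular, $\Delta_1(s)=\Theta(1/\log^2s)$. Table 1 lists the resulting numbers of features.

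**Table 1: Features needed for excess risk $\varepsilon\to0$, for unit norm and data bounded in the dual norm.**

| Output | $p=1$ | fixed $1<p\le2$ |
|---|---|---|
| Symmetric matrix, by (1) | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ |
| Metric, by Theorem 3 | $\exp(\Theta(\varepsilon^{-1/2}))$ | $\varepsilon^{-\Theta(p/(p-1))}$ |

#### 3.3.2 Labelled data

The gap also occurs at constant accuracy, for triplets generated from class labels. A *labelled population* is a distribution over classes, together with a distribution of examples for each class. Its triplets consist of two independent examples from a random class and one example from a second, independently drawn class.

**THEOREM 4.** *Fix $0<\varepsilon<1/4$. There are constants $c_\varepsilon,C_\varepsilon>0$ such that the following hold for all sufficiently large $\rho$.*

*(a) For every standardized triplet distribution and every metric with $\|M_*\|_1\le\rho$, risk at most $\mathcal L(M_*)+\varepsilon$ is attained by a metric that uses $\exp(C\sqrt{\rho/\varepsilon})$ features. It is also attained by a symmetric matrix with at most $C\rho^2/\varepsilon^2$ nonzero entries.*

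*(b) There is a standardized labelled population, in dimension at most $\exp(C_\varepsilon\sqrt\rho)$, on which some metric has $\|M_*\|_1\le\rho$ and $\mathcal L(M_*)\le\varepsilon$, while*
$$\mathrm{err}(M)\ge\tfrac12-\varepsilon\quad\text{for every metric $M$ of width at most }\exp(c_\varepsilon\sqrt\rho).$$
*On this population, $\Pr[N(v)\le N(u)]\ge\frac12-\varepsilon$ also holds for every seminorm $N$ that depends on at most $\exp(c_\varepsilon\sqrt\rho)$ features.*

The proof is in Appendix D. In terms of the dimension, an $L_1$ norm of $O(\log^2d)$ suffices for almost perfect accuracy, while $d^{\Omega(1)}$ features must act jointly to beat chance by $\varepsilon$.

## 4. COMPARISONS

### 4.1 Comparison with One Projection

In the one-projection paradigm [6, 20], a symmetric matrix is learned and then projected onto the PSD cone. If that matrix has at most $s$ nonzero entries, its projection uses $s$ features. On the population of Theorem 4(b), any such method is therefore at chance level unless it keeps $\exp(\Omega(\sqrt\rho))$ entries, whatever its dropout probabilities and sample size.

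By Theorem 4(a), the same population has a matrix with $O(\rho^2/\varepsilon^2)$ entries and error at most $2\varepsilon$. For large $\rho$, a single projection raises its error to at least $1/2-\varepsilon$.

### 4.2 Comparison with Structured Regularizers and Sparse Bases

Weighting diagonal and off-diagonal entries differently [20], or grouping entries by rows [13, 22], does not exclude the example. Let $\Omega$ be any convex regularizer that depends only on the magnitudes of the entries. Such a function is monotone in these magnitudes. Every extreme point of the symmetric $L_1$ ball of radius $\rho$ is dominated entrywise by some matrix $\rho(e_i+e_j)(e_i+e_j)^\top$. Thus
$$\Omega(M_*)\le\max_{i\ne j}\Omega\big(\rho(e_i+e_j)(e_i+e_j)^\top\big).$$
Any sublevel set of $\Omega$ that contains these two-feature metrics also contains $M_*$.

Theorem 4(b) covers every nonnegative combination of sparse PSD bases, including those of [14], which have width 2. It also covers averaging over feature masks. If a random mask $\xi$ is independent of the example and keeps at most $s$ features, then $E_\xi[(\xi\circ u)^\top M(\xi\circ u)]$ is given by a metric of width at most $s$.

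### 4.3 Comparison with Local PSD Constraints

A cheap substitute for the PSD constraint is to impose it only on small principal submatrices. In Frobenius norm this gives no dimension-free guarantee [2]. For differences of covariance matrices, our results give a sharp guarantee in the entrywise norm.

**COROLLARY 1.** *Let $\Sigma=\Sigma_1-\Sigma_2$, where $\Sigma_1,\Sigma_2$ are PSD with diagonal entries at most 1. If all principal submatrices of $\Sigma$ of size at most $s$ are PSD, where $s\ge2$, then some PSD matrix is within $C/\log^2s$ of $\Sigma$ in every entry. This rate is optimal.*

PROOF. By the minimax theorem, the entrywise distance from $\Sigma$ to the PSD cone is the maximum of $-\langle\Sigma,M\rangle$ over metrics with $\|M\|_1\le1$. Apply Theorem 1 to Gaussian vectors with covariances $\Sigma_1/\sqrt3$ and $\Sigma_2/\sqrt3$. This gives $0\le E\langle\Sigma,\hat M\rangle\le\langle\Sigma,M\rangle+C/\log^2s$. For optimality, take $\Sigma=W-B$ from Theorem 2 with $\delta=1/2$, and $M=M_0$. □

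## 5. CONCLUSION

We have determined how many features must survive when dropout is applied to a regularized metric and the result is required to be a metric. Under $L_1$ regularization, the PSD constraint raises this number from $O(\rho^2)$ to $\exp(\Theta(\sqrt\rho))$, and ensembles do not reduce it.

The lower bound is a worst-case statement. Its population has a continuum of classes, as in models of verification, and its good metric has high rank. For $p>1$, we have determined the exponent only up to absolute constants. A further open problem is computational: if an accurate metric on $k$ features is known to exist, can one on $\mathrm{poly}(k)$ features be found efficiently?

## 6. REFERENCES

[1] A. S. Bandeira, D. G. Mixon, and S. Steinerberger. A lower bound for the Balan–Jiang matrix problem. arXiv:2405.06154, 2024.

[2] G. Blekherman, S. S. Dey, M. Molinaro, and S. Sun. Sparse PSD approximation of the PSD cone. arXiv:2002.02988, 2020.

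[3] E. G. Boman, D. Chen, O. Parekh, and S. Toledo. On factor width and symmetric H-matrices. *Linear Algebra Appl.*, 405, 2005.

[4] Q. Cao, Z.-C. Guo, and Y. Ying. Generalization bounds for metric and similarity learning. *Machine Learning*, 102, 2016.

[5] M. Charikar, K. Makarychev, and Y. Makarychev. Local global tradeoffs in metric embeddings. *SIAM J. Comput.*, 39, 2010.

[6] G. Chechik, V. Sharma, U. Shalit, and S. Bengio. Large scale online learning of image similarity through ranking. *JMLR*, 11, 2010.

[7] S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 43, 1984.

[8] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 12, 1963.

[9] Factor widths and compositions of DOC maps. arXiv:2612.34631, 2026.

[10] A. Figà-Talamanca and C. Nebbia. *Harmonic Analysis and Representation Theory for Groups Acting on Homogeneous Trees*. Cambridge University Press, 1991.

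[11] G. E. Hinton, N. Srivastava, A. Krizhevsky, I. Sutskever, and R. Salakhutdinov. Improving neural networks by preventing co-adaptation of feature detectors. arXiv:1207.0580, 2012.

[12] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 31, 1979.

[13] D. Lim, B. McFee, and G. Lanckriet. Robust structural metric learning. In *ICML*, 2013.

[14] K. Liu and A. Bellet. Escaping the curse of dimensionality in similarity learning: efficient Frank-Wolfe algorithm and generalization bounds. arXiv:1807.07789, 2018.

[15] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 182, 2015.

[16] B. D. McKay. The expected eigenvalue distribution of a large regular graph. *Linear Algebra Appl.*, 40, 1981.

[17] A. Nilli. Tight estimates for eigenvalues of regular graphs. *Electron. J. Combin.*, 11, 2004.

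[18] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[19] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

[20] Q. Qian, J. Hu, R. Jin, J. Pei, and S. Zhu. Distance metric learning using dropout: a structured regularization approach. In *KDD*, 2014.

[21] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 20, 2010.

[22] Y. Ying, K. Huang, and C. Campbell. Sparse metric learning via smooth optimization. In *NIPS*, 2009.

## APPENDIX

## A. PROOF OF THEOREM 1

**LEMMA 1.** *For every integer $r\ge1$ there is a polynomial $g$ of degree at most $2r$ such that $0\le g\le1$ and $|g(x)^2-x|\le C/r^2$ on $[0,1]$. The absolute values of its coefficients sum to at most $C^r$.*

PROOF. Let $\xi\in[-\pi,\pi]$ have density proportional to the Jackson kernel $(\sin(r\xi/2)/\sin(\xi/2))^4$, so that $E\xi^2\le C/r^2$. The function $G(t)=E|\sin((t+\xi)/2)|$ is an even trigonometric polynomial of degree at most $2r$, with values in $[0,1]$. Hence $G(t)=g(x)$ for a polynomial $g$ in $x=\sin^2(t/2)$. We have
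$$G(t)^2=x+\tfrac12\cos t\,(1-E\cos\xi)-\mathrm{Var}\,|\sin((t+\xi)/2)|,$$
and each of the last two terms has absolute value at most $E\xi^2/4$.

The cosine coefficients of $G$ are at most 2 in absolute value. Also $\cos nt=T_n(1-2x)$, where $T_n$ is the Chebyshev polynomial, and the absolute values of its coefficients in $x$ sum to $T_n(3)\le6^n$. □

**Change of variables.** Assume $\|M\|_p=1$, so that $w$ is a probability vector. A kernel $Y$ acts on $L^2(w)$ by $(Yf)_i=\sum_jw_jY_{ij}f_j$. Define
$$\|Y\|_{\rm row}=\max_i\sum_jw_j|Y_{ij}|,\qquad\|Y\|_{\rm HS}^2=\sum_{i,j}w_iw_jY_{ij}^2.$$
The row norm is the operator norm on $L^\infty(w)$, so it is submultiplicative. For symmetric $Y$ it bounds the operator norm on every $L^q(w)$, by Schur's test.

Put $f_i=u_iw_i^{-\theta}$, and measure $f$ in the spaces $L^q(w)$. Then $\|f\|_{p'}\le\|u\|_{p'}$ and $u^\top Mu=\langle f,Kf\rangle$. Moreover,
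$$\sum_jw_j|K_{ij}|^p=1\quad\text{for every }i.\tag{2}$$
Thus $\|K\|_{\rm row}\le1$, and the spectrum of $K$ lies in $[0,1]$.

Set $F=\|f\|_4$ if $\theta\le1/4$, and $F=\|f\|_2$ otherwise. In both cases $\|f\|_2\le F\le\|u\|_{p'}$. For $p=1$ and $Eu_i^4\le1$, we have $EF^2\le1$. It therefore suffices to prove the bound with $F^2$ in place of $\|u\|_{p'}^2$. If $r=0$, then $s$ is bounded and the claim follows from $u^\top Mu\le F^2$. Assume $r\ge1$.

**The square root.** Write $K=K_1+K_2$, where $K_1$ consists of the entries of magnitude greater than $e^r$. Put $\eta=e^{-r(p-1)}$, so that $e^{-r}\le\eta\le e^{-r\theta}$. By (2),
$$\|K_1\|_{\rm row}\le\eta,\qquad\|K_2\|_{\rm HS}^2\le e^r.$$
Take $g$ from Lemma 1 if $\theta\le1/4$, and $g=0$ otherwise. Define
$$\psi(x)=\begin{cases}\sqrt\eta\,g(x/\eta),&|x|\le\eta,\\ \sqrt x+\sqrt\eta\,(g(1)-1),&x>\eta.\end{cases}$$
This function is $C^r$-Lipschitz on $[-\eta,1]$. Since $0\le g(1)\le1$, on $[0,1]$ it satisfies
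$$|\psi(x)^2-x|\le3\sqrt\eta\max_{y\in[0,1]}|g(y)^2-y|\le Ce^{-r\theta/4}/r^2.$$
When $g=0$, the last step uses $e^{-r\theta/4}\le e^{-r/16}\le C/r^2$. Hence $R=\psi(K)$ satisfies
$$\big|\|Rf\|_2^2-u^\top Mu\big|\le Ce^{-r\theta/4}F^2/r^2.\tag{3}$$

Let $R_1=\psi(K_1)$ and $R_2=R-R_1$. The spectrum of $K_1$ lies in $[-\eta,\eta]$, so $R_1=\sqrt\eta\,g(K_1/\eta)$ and $\|R_1\|_{\rm row}\le C^r$. If $(\lambda_a,\phi_a)$ and $(\lambda'_b,\phi'_b)$ are orthonormal eigensystems of $K$ and $K_1$, then
$$\|R_2\|_{\rm HS}^2=\sum_{a,b}(\psi(\lambda_a)-\psi(\lambda'_b))^2\langle\phi_a,\phi'_b\rangle^2\le\mathrm{Lip}(\psi)^2\|K_2\|_{\rm HS}^2.$$
So for some absolute constant $C_0>1$, the number $H=C_0^r$ bounds both $\|R_1\|_{\rm row}$ and $\|R_2\|_{\rm HS}$. Note that $R_1=0$ when $\theta>1/4$.

**Sampling rows.** Let $h_j^2=\sum_iw_i(R_2)_{ji}^2$, and let $\pi_j$ be proportional to $w_j(1+h_j^2/H^2)$. The normalizing constant is at most 2, so
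$$w_j/\pi_j\le2,\qquad w_jh_j^2/\pi_j\le2H^2.$$
For $j\sim\pi$, put $Z=\sqrt{w_j/\pi_j}\,(Rf)_j$. Then $EZ^2=\|Rf\|_2^2\le4H^2F^2$. Since $|(R_2f)_j|\le h_j\|f\|_2$,
$$EZ^4\le8\big(2\|R_1f\|_4^4+4H^4\|f\|_2^4\big)\le48H^4F^4.$$

**Sampling features.** Let $\nu_j$ be the equal mixture of the distributions proportional to $w_i|(R_1)_{ji}|$ and to $w_i(R_2)_{ji}^2$. If one of these rows vanishes, choose that component arbitrarily. For $i\sim\nu_j$, the variable $w_iR_{ji}f_i/\nu_j(i)$ has mean $(Rf)_j$ and second moment at most
$$4H\sum_iw_i|(R_1)_{ji}|f_i^2+4h_j^2\|f\|_2^2.$$
By the symmetry of $R_1$, the sum of these bounds with weights $w_j$ is at most $8H^2F^2$. Hence $\hat Z=b_a^\top u$, built from the same row $j$ as $Z$, satisfies $E(\hat Z-Z)^2\le8H^2F^2/m$. The $m$ rounds are independent, so
$$E\,\big|u^\top\hat Mu-\|Rf\|_2^2\big|\le E|\hat Z^2-Z^2|+\sqrt{EZ^4/m}\le CH^2F^2/\sqrt m.\tag{4}$$

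Choose $c_0$ so small that $H^2\le s^{1/8}$. Then (4) is at most $Cs^{-1/8}F^2$. Adding (3) and using $r\ge\frac12c_0\log s$ gives the stated bound. Finally, $\hat M$ is PSD and uses $m^2\le s$ features. □

## B. PROOF OF THEOREM 2

### B.1 The graph

We use two known results. For every $g$ there is a cubic graph of girth at least $g$ with $O(2^g)$ vertices [8]. The edges of every cubic graph can be signed so that all eigenvalues of the signed adjacency matrix are at most $2\sqrt2$ [15].

Fix an integer $D$. By passing to a bipartite double cover, we obtain a bipartite cubic graph of girth greater than $2D$ with $d\le C4^D$ vertices. Let $\Gamma$ be its adjacency matrix, signed as above. The spectrum of $\Gamma$ is symmetric, so
$$X=\Gamma/(2\sqrt2)$$
has spectrum in $[-1,1]$.

Let $\mu$ be the spectral measure of the infinite cubic tree in this scaling. It has density $12\sqrt{1-x^2}/(\pi(9-8x^2))$ on $[-1,1]$ [16]. A closed walk shorter than the girth traces a tree and has sign $+1$. Therefore, for polynomials $q$,
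$$q(X)_{ii}=\int q\,d\mu\qquad\text{if }\deg q\le2D.\tag{5}$$

Let $(N_n)_{ij}$ be the sum of the signs of the non-backtracking walks of length $n$ from $i$ to $j$. Then $N_0=I$, $N_1=\Gamma$, $N_2=\Gamma^2-3I$, and $N_{n+1}=N_n\Gamma-2N_{n-1}$ for $n\ge2$. Put $k_0=1$ and $k_n=3\cdot2^{n-1}$ for $n\ge1$. Solving the recurrence gives $N_n=\sqrt{k_n}\,P_n(X)$, where
$$P_0=1,\qquad P_n=\sqrt{2/3}\,\big(U_n-\tfrac12U_{n-2}\big)\quad(n\ge1).$$
Here $U_n$ is the Chebyshev polynomial of the second kind, and $U_{-1}=0$. The $P_n$ are the orthonormal polynomials of $\mu$, because in the tree they map a point mass to the normalized indicators of the spheres around it. They satisfy $|P_n|\le2(n+1)$ on $[-1,1]$.

For $y\in\mathbb R^d$, define
$$\Phi_y(x)=\sum_{n=0}^D\big(y^\top P_n(X)y\big)P_n(x).$$
By orthonormality,
$$y^\top q(X)y=\int q\,\Phi_y\,d\mu\qquad\text{if }\deg q\le D.\tag{6}$$

### B.2 Sparse vectors

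**LEMMA 2.** *Let $\ell\ge20$ and $D\ge32\ell$, and let $y$ have at most $2^\ell$ nonzero entries. Then*

*(a) $|\Phi_y''(x)|\le C\ell^7\|y\|_2^2$ for $-1\le x\le1+\ell^{-2}$;*

*(b) $\Phi_y(x)\ge-C2^{-D/16}\|y\|_2^2$ for $1<x\le1+\ell^{-2}$.*

PROOF. Assume $\|y\|_2=1$. If $1<x\le1+\ell^{-2}$, write $x=\cosh t$ with $t>0$. Then $t\le\sqrt2/\ell$ and $e^t\le2^{1/8}$. A polynomial of degree at most $n$ that is bounded by 1 on $[-1,1]$ is bounded by $T_n(x)\le e^{nt}$ at this point.

(a) Put $a_n=y^\top P_n(X)y$. The spectral bound gives $|a_n|\le2(n+1)$. For $n\le D$, two vertices are joined by at most one non-backtracking walk of length $n$. Thus also
$$|a_n|\le k_n^{-1/2}\|y\|_1^2\le2^{\ell-n/2}.$$
Markov's inequality for polynomials gives $|P_n''|\le2(n+1)n^4$ on $[-1,1]$. On the whole stated interval, the terms with $n\le4\ell$ therefore contribute at most $C\ell^7$. The remaining terms contribute at most $C\sum_nn^52^{-n/4}2^{n/8}\le C$.

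(b) Let $S$ be the support of $y$. Let $G'$ be the signed subgraph formed by $S$ and all paths of length at most $D$ between vertices of $S$. Each pair is joined by at most one such path, so $G'$ has at most $4^\ell(D+1)\le2^{D/8}$ vertices. Denote its adjacency and non-backtracking matrices by $\Gamma'$ and $N'_n$. For $n\le D$, the matrices $N'_n$ and $N_n$ agree on $S\times S$.

Non-backtracking walks of a given length at most $D$ from a fixed vertex have distinct endpoints. Split a walk of length $n>D$ into at most $2n/D$ such pieces. This shows that $G'$ has at most $2^{n/4}$ non-backtracking walks of length $n$ from any vertex. Since $N'_n$ is symmetric,
$$\|N'_n\|_{\rm op}\le2^{n/4}\qquad(n>D).\tag{7}$$

Let $J\succeq0$ be the diagonal matrix with entries $3-\deg_{G'}(i)$. Then $N'_2=\Gamma'^2-3I+J$, and $N'_{n+1}=N'_n\Gamma'-N'_{n-1}(2I-J)$ for $n\ge2$. For $0\le\beta<2^{-1/4}$, this gives the standard identity
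$$\Big(\sum_{n\ge0}\beta^nN'_n\Big)\big((1+2\beta^2)I-\beta\Gamma'-\beta^2J\big)=(1-\beta^2)I,\tag{8}$$
where the series converges by (7). The second factor is symmetric, is invertible throughout this range, and equals $I$ at $\beta=0$. It is therefore positive definite.

Take $\beta_\pm=e^{\pm t}/\sqrt2\le2^{-3/8}$. Both numbers solve $1+2\beta^2=\lambda\beta$, where $\lambda=2\sqrt2\,x$. Consequently,
$$0\prec\lambda I-\Gamma'-\beta_+J\preceq\lambda I-\Gamma'-\beta_-J.$$
Inversion reverses this order, so (8) yields
$$\sum_{n\ge0}\alpha_nN'_n\succeq0,\qquad\alpha_n=\frac{\beta_+^{n+1}}{1-\beta_+^2}-\frac{\beta_-^{n+1}}{1-\beta_-^2}.$$
Here $\alpha_0>0$. From the quadratic equation we get $\lambda\alpha_0=3\alpha_1$, and $\lambda\alpha_n=\alpha_{n-1}+2\alpha_{n+1}$ for $n\ge1$. The sequence $P_n(x)/\sqrt{k_n}$ satisfies the same equations, so it equals $\alpha_n/\alpha_0$. Evaluating the quadratic form at $y$ gives
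$$0\le\Phi_y(x)+\sum_{n>D}\frac{P_n(x)}{\sqrt{k_n}}\,y^\top N'_ny.$$
By (7), the last sum is at most $\sum_{n>D}2(n+1)2^{n/8-n/2+n/4}\le C2^{-D/16}$. □

### B.3 The two covariances

For an integer $n\ge2$, define a polynomial of degree $2n-2$ by
$$V_n(\cos t)=\Big(\frac{\sin(nt/2)}{n\sin(t/2)}\Big)^4.$$
For $0\le t\le\pi$ we have $0\le V_n(\cos t)\le\min\{1,(\pi/(nt))^4\}$, and $V_n(\cos t)\ge c$ when $t\le1/n$. In the variable $t$, the density of $\mu$ is within constant factors of $\sin^2t$. Hence
$$cn^{-3-2j}\le\int(1-x)^jV_n^2\,d\mu\le Cn^{-3-2j}\qquad(j=0,1,2).$$
Put $\omega_n=V_n^2/\int V_n^2\,d\mu$ and $m_n=\int(1-x)\omega_n\,d\mu$. Then
$$cn^{-2}\le m_n\le Cn^{-2},\qquad\int(1-x)^2\omega_n\,d\mu\le Cn^{-4},\qquad n^3V_n^2\le C\omega_n.\tag{9}$$

Let $\Lambda=\lceil C_1/\delta\rceil$, where $C_1$ is a sufficiently large absolute constant. None of the constants in (9)–(11) depends on $\Lambda$. Set
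$$r=\max\{7,\lceil\log_2s\rceil\},\quad\ell=3r,\quad n_1=\Lambda r,\quad n_2=\Lambda^2r,\quad D=4n_2.$$
Then $D\ge32\ell$ and $d\le s^{C/\delta^2}$. By (9), the number $h=m_{n_1}-2m_{n_2}$ satisfies $0<h\le Cn_1^{-2}\le\ell^{-2}$.

Let $z$ have at most $s$ nonzero entries, and put $y=V_r(X)z$. A ball of radius $2r-2$ has at most $4^r$ vertices, so $y$ has at most $2^\ell$ nonzero entries. By the choice of $h$, the functional
$$\Phi\mapsto\int\Phi\,\omega_{n_1}d\mu+\Phi(1+h)-2\int\Phi\,\omega_{n_2}d\mu$$
vanishes on $1$ and on $1-x$. Taylor's theorem at $x=1$, Lemma 2(a) and (9) show that its value at $\Phi_y$ is at most $Cr^7n_1^{-4}\|y\|_2^2$. Lemma 2(b) gives $\Phi_y(1+h)\ge-C\Lambda^{-4}\|y\|_2^2$. With (6), we conclude that
$$y^\top\omega_{n_1}(X)y\le2\,y^\top\omega_{n_2}(X)y+Cr^3\Lambda^{-4}\|y\|_2^2.$$

Substitute $y=V_r(X)z$, and use $V_r^2\le1$ and $r^3V_r^2\le C\omega_r$ on the spectrum of $X$. For an absolute constant $C_2$, this gives $z^\top B_0z\le z^\top W_0z$, where
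$$B_0=(V_r^2\omega_{n_1})(X),\qquad W_0=(2\omega_{n_2}+C_2\Lambda^{-4}\omega_r)(X).\tag{10}$$
Both matrices are PSD. By (5), their diagonal entries are at most 1 and 3, respectively, when $C_1$ is large.

Let $M_0=(I-X)/(\kappa d)$ with $\kappa=1+3/(2\sqrt2)$. This is a metric with $\|M_0\|_1=1$. Since $V_r(1)=1$, Markov's inequality for polynomials gives $V_r(x)^2\ge1-16r^2(1-x)$ on $[-1,1]$. By (5) and (9),
$$\begin{aligned}\kappa\langle M_0,B_0\rangle&\ge m_{n_1}-Cr^2n_1^{-4}\ge c\Lambda^{-2}r^{-2},\\ \kappa\langle M_0,W_0\rangle&=2m_{n_2}+C_2\Lambda^{-4}m_r\le C\Lambda^{-4}r^{-2}.\end{aligned}\tag{11}$$

Take $W=W_0/3$ and $B=B_0/(3\Lambda)$. Then
$$\gamma\ge c\Lambda^{-3}r^{-2}\ge c\delta^3/\log^2s,\qquad\langle M_0,W\rangle\le C\gamma/\Lambda\le\delta\gamma.$$
A metric $M$ of width at most $s$ is a sum of matrices $zz^\top$ with $z$ as above. Hence $\langle M,B\rangle\le\langle M,W\rangle/\Lambda\le\delta\langle M,W\rangle$. □

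## C. PROOF OF THEOREM 3

The upper bound follows by applying Theorem 1 to $u$ and to $v$.

For the lower bound we use Grothendieck's inequality, with Krivine's bound $K_G<2$ [12], in its dual form. It states that if $\xi_i,\xi'_j$ are vectors of Euclidean norm at most 1, then the matrix $(\langle\xi_i,\xi'_j\rangle/2)$ is a convex combination of matrices $ab^\top$ with $a,b\in\{\pm1\}^d$.

Apply Theorem 2 with $\delta=1/2$, and take
$$\xi_i=(W^{1/2}e_i,\;B^{1/2}e_i)/\sqrt2,\qquad\xi'_j=(W^{1/2}e_j,\;-B^{1/2}e_j)/\sqrt2.$$
We obtain random sign vectors with $E\,ab^\top=(W-B)/4$. Use the triplet $(0,-u,-v)$, where
$$u=d^{-\theta}(a+b)/2,\qquad v=d^{-\theta}(a-b)/2.$$
Then $\|u\|_{p'},\|v\|_{p'}\le1$, and $\langle A,M\rangle=d^{-2\theta}a^\top Mb$ for every symmetric $M$.

Every metric $M$ of width at most $s$ satisfies
$$\mathcal L(M)\ge1+d^{-2\theta}\langle M,W-B\rangle/4\ge1.$$
On the other hand, $\|M_0\|_p\le1$ and $|\langle A,M_0\rangle|\le1$, so
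$$\mathcal L(M_0)=1+d^{-2\theta}\langle M_0,W-B\rangle/4\le1-d^{-2\theta}\gamma/8.$$
The bounds $d\le s^C$ and $\gamma\ge c/\log^2s$ complete the proof. □

## D. PROOF OF THEOREM 4

Part (a) follows from Theorem 1 and Section 3.1. For part (b) we need two facts about Gaussian vectors.

**LEMMA 3.** *Let $g\sim\mathcal N(0,\Sigma)$.*

*(a) If $Q$ is a PSD quadratic form with $EQ(g)>0$, then $\Pr[Q(g)\le t\,EQ(g)]\le\sqrt{et}$ for all $t>0$.*

*(b) If $g'\sim\mathcal N(0,\Sigma')$ with $\Sigma\preceq\Sigma'\preceq(1+\beta)\Sigma$ and $0\le\beta\le1$, then $\Pr[g'\in\mathcal K]\le\Pr[g\in\mathcal K]+\beta$ for every closed convex set $\mathcal K$.*

PROOF. (a) Normalize so that $EQ(g)=1$. Diagonalization gives $Ee^{-\lambda Q(g)}\le(1+2\lambda)^{-1/2}$. Apply Markov's inequality with $\lambda=1/(2t)$.

(b) Restrict to the range of $\Sigma$, and change coordinates so that $\Sigma=I$. Put $f(y)=\Pr[g+y\in\mathcal K]$. If $f(0)=0$, both probabilities vanish. Otherwise $f$ is log-concave [19], and the gradient of $\log f$ at 0 is $a=E[g\mid g\in\mathcal K]$. Thus $f(y)\le f(0)e^{a^\top y}$. Jensen's inequality gives
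$$e^{\|a\|_2^2}\le E[e^{a^\top g}\mid g\in\mathcal K]\le e^{\|a\|_2^2/2}/f(0).$$
Averaging over $y\sim\mathcal N(0,\Sigma'-I)$, we get
$$\Pr[g'\in\mathcal K]\le f(0)e^{\beta\|a\|_2^2/2}\le f(0)^{1-\beta}\le f(0)+\beta.\qquad\square$$

**The population.** Let $\delta=(\varepsilon/15)^{10}$ and $s=\lfloor\exp(c_\varepsilon\sqrt\rho)\rfloor$, and take $M_0,W,B,\gamma$ from Theorem 2. The dimension is at most $\exp(C_\varepsilon\sqrt\rho)$. A class has a center $a\sim\mathcal N(0,B)$. Its examples are $a+\tau z$, where $z\sim\mathcal N(0,W)$ and $\tau$ is uniform on $[1,2]$, all independent. A triplet therefore has
$$u=\tau_0z_0-\tau_1z_1,\qquad v=u'+\zeta,\qquad u'=\tau_0z_0-\tau_2z_2,$$
where $\zeta\sim\mathcal N(0,2B)$ is the difference of the two centers. The pair $(u,u')$ is exchangeable.

Given the $\tau$'s, every coordinate of $u$ and $v$ is Gaussian with variance at most 10. Dividing all examples by 5 thus standardizes the population. We work with the unscaled examples and multiply $M_*$ by 25 at the end.

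**The good metric.** Let $M_*=M_0/(\gamma\delta^{2/3})$ and $Q(x)=x^\top M_*x$. Then $EQ(u)\le8\delta^{1/3}$. Given the $\tau$'s, the vector $v$ is a centered Gaussian, and $Q(v)$ has mean at least $2\delta^{-2/3}$. By Lemma 3(a),
$$\mathcal L(M_*)\le EQ(u)+\Pr[Q(v)<1]\le10\delta^{1/3}\le\varepsilon.$$
Moreover, $25\|M_*\|_1\le C\delta^{-11/3}\log^2s\le\rho$ when $c_\varepsilon$ is small enough.

**Metrics of small width.** Let $M$ have width at most $s$, and now put $Q(x)=x^\top Mx$. If $\langle M,W\rangle=0$, then $\langle M,B\rangle=0$, all distances vanish almost surely, and $\mathrm{err}(M)=1$. Otherwise scale $M$ so that $\langle M,W\rangle=1$. Then $EQ(\zeta)\le2\delta$ and $EQ(u')\le8$, so the Cauchy–Schwarz inequality gives
$$E|Q(v)-Q(u')|\le10\sqrt\delta.$$

The variable $Z=Q(u')-Q(u)$ is symmetric. Given everything except $\tau_2$, it is a quadratic polynomial in $\tau_2$ with leading coefficient $Q(z_2)$. The set of values of $\tau_2$ for which $|Z|\le t$ therefore has length at most $2\sqrt{2t/Q(z_2)}$. By Lemma 3(a),
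$$\Pr[|Z|\le t]\le\Pr[Q(z_2)\le\sqrt t]+2\sqrt2\,t^{1/4}\le5t^{1/4}.$$
Taking $t=\delta^{2/5}$, we obtain
$$\Pr[Q(v)>Q(u)]\le\Pr[Z>-t]+10\sqrt\delta/t\le\tfrac12+15\delta^{1/10}=\tfrac12+\varepsilon.$$

**Seminorms.** Let $N$ depend on at most $s$ features, and restrict all vectors and matrices to these features. Then $B\preceq\delta W$. Condition on $\tau_0,z_0,\tau_1,z_1$, and consider the closed convex set
$$\mathcal K=\{x:N(\tau_0z_0-x)\le N(u)\}.$$
We have $N(v)\le N(u)$ exactly when $\tau_2z_2-\zeta\in\mathcal K$. Given $\tau_2$, this vector is Gaussian with covariance $\Sigma=\tau_2^2W+2B$, and
$$\Sigma\preceq(\tau_2^2+2\delta)W\preceq(1+2\delta)\Sigma.$$
Put $\tau'=\sqrt{\tau_2^2+2\delta}$. Its density is at least 1 on $[1+\delta,2]$, so its law is within total variation distance $\delta$ of the law of $\tau_2$. Lemma 3(b) and exchangeability now give
$$\Pr[N(v)\le N(u)]\ge\Pr[\tau'z_2\in\mathcal K]-2\delta\ge\Pr[N(u')\le N(u)]-3\delta\ge\tfrac12-\varepsilon.\qquad\square$$
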